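# Exact Identification of All Irreducible Tanh Networks of Fixed Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output map of a tanh network determines its architecture, weights and biases up to obvious symmetries. For deep networks, the known proofs use analytic continuation and yield neither a sample bound nor an algorithm. We show that, for every fixed depth, *every* irreducible tanh network with fixed-point parameters can be identified exactly in randomized polynomial time. The algorithm uses polynomially many values, each known to polynomially many bits. It needs no randomness, incoherence, rank or separation assumption on the weights. The widths are arbitrary and unknown, and the queries are non-adaptive and lie on one line segment. Fixed depth and high precision are both necessary. The method continues the network into the complex plane with certified accuracy, isolates one top-layer neuron by list decoding its poles, and recurses.

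## 1 Introduction

Can the parameters of a neural network be computed from finitely many of its values? For the activation $\tanh$, uniqueness is understood. Sussmann [19] proved it for one hidden layer, and Fefferman [8] for deep networks with generic weights. Vlačić and Bölcskei [21] removed the genericity condition. All three results assume that the whole function is known exactly.

The algorithmic theory covers much less. Fornasier, Klock, Mondelli and Rauchensteiner [10] identify shallow networks with biases, random weights and almost $D^2$ neurons in dimension $D$. They leave open the construction of a complete procedure for deep networks with biases. In the deep case, sparse connections, shared or quantized weights, and expanding layers are further difficulties, because they violate the usual genericity and rank conditions.

**Main contributions.** We give such a procedure for tanh and sigmoid networks. Its only structural assumption is irreducibility, which excludes constant, unused and duplicated neurons.

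**Theorem 1 (Informal).** *Fix the depth. Every irreducible tanh network can be recovered exactly from high-precision queries. The time is polynomial in the input dimension, the number of neurons, and the bit length and magnitude of the parameters.*

The result covers networks in which neurons are exponentially close to each other, cancel to high order, or are saturated on all real inputs. The exponent of the polynomial grows rapidly with the depth, and we make no claim of practicality. Proposition 3 shows that the exponent must grow at least linearly, and that inverse-polynomial accuracy cannot suffice.

**Related work.** Hessian methods recover the so-called entangled weights of deeper networks [9, 11], with heuristic final steps. With one hidden layer, polynomial-time query algorithms are known for all ReLU networks [5] and for sums of ridge functions with separated directions [14]. Deeper ReLU networks have been treated under general position or heuristic assumptions [3, 7, 17], and input-convex polynomial networks in [20]. Worst-case ReLU networks of large constant depth are hard to learn from queries under cryptographic assumptions [4]. This does not conflict with Theorem 1, which reads the digits in which a tanh network differs from any Boolean circuit that it imitates. We know of no earlier polynomial-time guarantee for all irreducible tanh networks with two or more hidden layers.

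**Technical tools and innovations.** Reading a network from its complex singularities is Fefferman's idea [8]. We also borrow:

- expansions on lemniscates [22], the Padé error formula [16], and greedy point selection in the spirit of Leja [13];
- a rescaling argument from the theory of normal families [6, 23];
- the determinant method for lattice points on curves [2];
- Sudan's list decoding [1, 18].

Two steps are new. First, we prove that a large pre-activation in any layer forces many poles of the output, at a place that can be seen with polynomially many bits. This turns a linear-algebra test into a certificate for numerical continuation. Second, we show that a greedy subdivision finds such a place in polynomially many steps.

**Notation.** We write $\mathbb D(c,r)$ for a disc, $\|Q\|$ for the Euclidean norm of the coefficients of a polynomial, and $\delta_Y(t)=\min\{1,\operatorname{dist}(t,Y)\}$. The poles of $\tanh$ form the set $\Pi=\{\mathrm i\pi\nu/2:\nu\text{ odd}\}$. Constants $C,c$ depend only on the depth $L$.

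Given a size bound $S$, a *parameter* is a power $S^a$, with an integer $a\ge2$ depending only on $L$. We write $\operatorname{poly}(P)$ for a parameter at most $P^C$. We write $P\ll P'$ if $P'\ge P^C$ for a sufficiently large $C$. These constants do not depend on the exponent of $P$. Only finitely many parameters occur and $S$ may be enlarged, so we assume that **every parameter is smaller than $2^{S/10}$**.

## 2 Network model and main result

A network with $L$ hidden layers is given by
$$z_1(x)=W_1x+\tau_1,\qquad z_{\ell+1}(x)=W_{\ell+1}\tanh(z_\ell(x))+\tau_{\ell+1},\qquad f=z_{L+1}:\mathbb R^D\to\mathbb R .$$
The entries $z_{\ell,j}$ with $\ell\le L$ are the hidden pre-activations. We make the following assumptions.

**(M1)** There are at most $m$ hidden neurons, and all weights and biases lie in $2^{-B}\mathbb Z\cap[-M,M]$, where $M\ge1$.

**(M2)** The network is *irreducible*. That is, no $W_\ell$ has a zero row, no $W_\ell$ with $\ell\ge2$ has a zero column, and no two rows of $(W_\ell\,|\,\tau_\ell)$ agree up to sign.

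**(G1)** We know $L,D,m,B,M$. A query at a rational point $x$ with precision $p$ returns $f(x)$ with an arbitrary error of at most $2^{-p}$.

Two networks are *equivalent* if they differ by permutations of neurons within layers and by the sign changes allowed by $\tanh(-u)=-\tanh u$.

> **Algorithm 1: Network reconstruction**
> 1. Query $f$ along one line and compute Taylor coefficients of the restriction.
> 2. While these are not the coefficients of a constant, run Algorithm 2. It returns a top-layer summand $a\tanh z$, with $z$ given as a network. Subtract this summand.
> 3. Round the remaining constant, and merge equal neurons of the recovered subnetworks.

**Theorem 2 (Main result).** *For every $L$ there is a constant $C_L$ such that the following holds with $S=D+m+B+M$. For every network satisfying (M1)–(M2), Algorithm 1 runs in time $S^{C_L}$ and returns an equivalent network with probability at least $1-2^{-S}$. It makes at most $S^{C_L}$ queries of precision $S^{C_L}$. The query points lie on one segment and depend only on $L,D,m,B,M$.*

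In particular, two inequivalent networks of the class differ by more than $2^{-S^{C_L}}$ at one of the query points. The identity $1/(1+e^{-u})=(1+\tanh(u/2))/2$ transfers the theorem to sigmoid networks.

**Proposition 3 (Necessity).** *Let $N\ge2$ be a power of two and $L\ge2$. With $D=M=1$, $m\le LN$ and $B=O(N)$, no number of queries of precision $N^{L-1}$ suffices for identification. With $L=m=2$ and an integer $M\ge3$, precision $M$ does not suffice.*

The proof of Theorem 2 reduces to one input variable. An *$S$-network* is a univariate network satisfying (M1) with $m=B=M=S$. We view it in a *chart*
$$x=\mu(t)=c+\frac r{t-t_*},\qquad |t_*|\le\tfrac12 ,$$
with Gaussian rational coefficients, where $t$ ranges over the Riemann sphere. Layer $\ell$ is *defined* at $t$ if $t\ne t_*$ and no pre-activation of an earlier layer takes a value in $\Pi$ there. It is then holomorphic near $t$.

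**Definition 1 (Regular sets and sources).** A set $U$ is *$(\ell,P,\lambda)$-regular* if there is an *exceptional set* $Y\subset\{|t|\le2\}$ with $|Y|\le P$ and the following property. At each $t\in U$ with $\delta_Y(t)\ge2^{-\lambda}$,
$$|\mu(t)|\le(2/\delta_Y(t))^P,\qquad |z_{k,j}(t)|\le P,\qquad|\cosh z_{k,j}(t)|\ge(\delta_Y(t)/2)^P\qquad(k\le\ell).$$
The omitted discs are the *holes*. If $Y=\emptyset$, then $U$ is *$(\ell,P)$-tame*. The chart is a *$P$-source* if $|r|\ge2^{-P}$ and $\{|t|\ge1\}$ is $(L,P)$-tame. A *$p$-jet* consists of the first $p$ coefficients of $f$ in powers of $1/t$, each with error at most $2^{-p}$.

**Theorem 4.** *For every $L\ge0$ there is $C_L$ with the following properties. Let $f$ be an irreducible $S$-network with $L$ hidden layers, and let $\mu$ be an $S$-source, where $S\ge2$.*

*(i) We have $\max_{|t|\ge1}|f(t)-f(\infty)|\ge2^{-S^{C_L}}$.*

*(ii) An equivalent network can be computed from any $S^{C_L}$-jet, with probability at least $1-2^{-S}$. The time is polynomial in $S$ and the bit size of $\mu$.*

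For $L=0$ the function is affine in $x$ and both claims are immediate. From now on we fix $L\ge1$ and $f$, and we assume Theorem 4 for all smaller depths.

## 3 Identification of a neuron on a given domain

Put $s_1=7L$, $s_0=7L+20$ and $r_0=2^{s_0+4}$.

**Definition 2 (Domains).** A *$P$-domain* is a polynomial $\omega$ of degree $d\le P$ such that $\omega(0)=0$, all zeros lie in $\{|t|\le2\}$, and the leading coefficient lies in $[4^{-d},2^P]$. We set
$$\Omega_s=\{|\omega|>2^s\}\cup\{\infty\}.$$
Let $d_\omega(t)$ be the distance from $t$ to the zeros of $\omega$. The *local disc* at $t$ is $\Delta(t)=\mathbb D(t,d_\omega(t)/(2d))$.

We always have $\{|t|\ge r_0\}\subset\Omega_{s_0}$. The lower bound on the leading coefficient is automatic if $\Omega_0$ meets $\{|t|\le2\}$. The level sets of $\omega'$ are written $\Omega'_s$.

**Definition 3 (Models and obstacles).**

- Let $\Omega_s$ be $(\ell-1,P,\Lambda)$-regular. A *$(P,\Lambda)$-model* of layer $\ell$ on $\Omega_s$ is a family of holomorphic functions $\phi_j$ on $\Omega_s$ with $|\phi_j|\le2^P$, such that $|\phi_j-z_{\ell,j}|\le2^{-\Lambda}$ outside the holes.
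- An *obstacle of size $P$* in layer $\ell\le L$ is a $P$-domain $\omega'$ such that $\Omega'_0$ is $(\ell-1,P)$-tame and some $|z_{\ell,j}|$ reaches $2^{S+1}$ on $\Omega'_2$. It *lies in* $U$ if $\Omega'_0\subset U$.
- A disc is *hot* if some hidden pre-activation is defined on it and has modulus at least $2^S$ throughout.

By Cauchy's estimate, the set $\Omega'_0$ of an obstacle of size $P$ contains a hot disc of radius $2^{-CP}$. Hot discs lie in $\{|t|<1\}$.

In the rest of this section, $\mu$ is a $P$-source and $\omega$ is a $P$-domain.

**Proposition 5 (Dichotomy).** *Let $\Lambda\gg P$. Either $\Omega_0$ contains an obstacle of size $\operatorname{poly}(\Lambda)$, or layer $L$ has a $(\operatorname{poly}(P),\Lambda)$-model on $\Omega_{s_1}$.*

Obstacles can be detected by linear algebra. For a polynomial $Q$, expand at infinity
$$Qf=A_0+\sum_{k\ge1}A_k\,\omega^{-k},\qquad A_0\text{ a polynomial},\quad\deg A_k<d\ \ (k\ge1).\tag{1}$$
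The *$(n,p)$-test on $\omega$* passes if some $Q$ with $\deg Q\le n$ and $\|Q\|=1$ satisfies $\sum_{k=1}^p\|A_k\|^2\le2^n$. It then returns $Q$ and $G=\sum_{k=0}^pA_k\omega^{-k}$.

**Proposition 6 (The test).**

*(a) If $\Omega_0$ is $(L,P,\Lambda)$-regular and $P\ll n\ll p\ll\Lambda$, the test passes.*

*(b) If $\Omega_0$ contains an obstacle of size $P$ and $p\gg\max\{P,n\}$, the test fails.*

A *term* of $f$ is a pair $(a,z)=\pm\big((W_{L+1})_j,\,z_{L,j}\big)$, with $z$ given as an irreducible network.

**Theorem 7 (Probing).** *Suppose that jets of any polynomial length are available and that $\omega$ is given in factored form over $\mathbb Q(\mathrm i)$. Let $\lambda$ be any parameter. There is a polynomial-time procedure $\mathrm{Probe}(\mu,\omega,P,\lambda)$ that returns one of three answers:*

- *a term of $f$;*
- *"clean", in which case $\Omega_{s_0}$ is $(L,\operatorname{poly}(P),\lambda)$-regular;*
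- *"blocked", in which case $\Omega_0$ contains a hot disc of radius $2^{-\operatorname{poly}(P\lambda)}$.*

It is essential that the bound $\operatorname{poly}(P)$ in the second answer does not depend on $\lambda$. Here and in Theorem 8 we condition on the success of all random choices. Their total failure probability is bounded in Appendix D.

## 4 Identification of a suitable domain

We cover the unexplored region by squares and form a polynomial that vanishes at their centers. Next to the square where this polynomial is largest, $f$ can be computed to any polynomial precision. That square can therefore be probed.

> **Algorithm 2: $\mathrm{Search}(\mu,\varrho,\ell,P)$**
>
> Choose $P\ll J\ll h\ll T\ll P_1\ll P_2\ll\lambda$. Put $d_0=5JT$, $k=3Pd_0$, $\kappa=2^{s_0+6}$ and $\rho=2^{-P_1^2}$. Let $X$ consist of the four unit squares of $[-1,1]^2$. Repeat $T$ times, while $X\neq\emptyset$:
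>
> 1. For a square with center $c_\square$ and side $\sigma_\square$, put $n_\square=T$ if $\sigma_\square=2^{-h}$, and $n_\square=1$ otherwise. Form $\omega_*(t)=t^k\prod_{\square\in X}(t-c_\square)^{n_\square}$.
> 2. Find a power of two $A$ such that $|\omega_*|<A$ on all closed discs $\mathbb D(c_\square,\sigma_\square)$ and $|\omega_*|$ reaches $A/8$ on one of them, $\mathbb D(c,\sigma)$. Select the corresponding square. Leave the loop if $\sigma=2^{-h}$ or $\sum n_\square>d_0$.
> 3. Put $\omega=\omega_*/A$ and run $\mathrm{Probe}(\mu,\omega,P_1,P_1^2)$.
> 4. Find $\zeta\in\Omega_{s_0+1}$ with $|\zeta-c|=\kappa\sigma$. Draw $\zeta'$ from a fine grid in the disc concentric with $\Delta(\zeta)$ of half its radius. Put $\mu'(t')=\mu(\zeta'+\rho/t')$ and $\varrho'=\rho/(\kappa^2\sigma)$.
> 5. Run $\mathrm{Probe}(\mu',t'/\varrho',P_2,\lambda)$. If it answers "clean", delete the selected square. If it answers "blocked", replace the square by its four quarters and record $(\mu',\varrho'/8)$.
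>
> After the loop, if $\ell<L-1$, call Search on each recorded pair, with $\ell+1$ and parameter $\operatorname{poly}(\lambda)$. Return as soon as any call produces a term.

We say that the input satisfies condition $(\mathrm S_\ell)$ if $\varrho\ge2^{-P}$ and the following hold:

- on $\{|t|>\varrho\}$ we have $|\mu|\le2^P$, and the pre-activations of layers $1,\dots,\ell$ are defined and bounded by $P$;
- the set $\{|t|>8\varrho\}$ contains a hot disc of radius $2^{-P}$.

**Theorem 8 (Search).** *Let $\mu$ be a $P$-source and $0\le\ell<L$. Algorithm 2 runs in polynomial time, and anything it returns is a term of $f$. Under $(\mathrm S_\ell)$ it returns a term.*

## 5 Concluding remarks

At fixed depth and polynomial precision, the condition that makes a tanh network unique also makes it efficiently identifiable. Three questions remain. Can the exponent be made linear in $L$, matching Proposition 3? Does the result extend to skip connections? Does it extend to activations without poles, such as the error function?

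## A Proofs: Singularities

Throughout, $\mu$ is a $P$-source and $\omega$ is a $P$-domain. The elementary facts about domains are collected in Lemma E.1.

**Merging.** Let $z,z'$ be irreducible $S$-networks of equal depth, and let $q,q'$ be integers of modulus at most $2^S$. Place the networks side by side and identify neurons whose rows agree up to sign, layer by layer. Then delete unused neurons from the top down. This writes $qz-q'z'$ either as a constant in $2^{-S}\mathbb Z$ or as $2^{S+1}$ times an irreducible $3S$-network. Below depth $L$, Theorem 4(i) applies in the second case. In particular, $z$ and $z'$ agree as functions only if they are equivalent.

**Lemma A.1.** *Let $\phi$ be a $(P,\Lambda)$-model of layer $\ell$ on $\Omega_s$ with $|\phi_j|\le P$, and let $P\ll\lambda\ll\Lambda$. Then $\Omega_{s+2}$ is $(\ell,\operatorname{poly}(P),\lambda)$-regular, with an exceptional set containing that of the model.*

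*Proof.* We have $|\cosh\phi_j|\le e^P$ and $|\cosh\phi_j(\infty)|\ge2^{-P-1}$. Apply Lemma E.1(d), and add to $Y$ the resulting points of modulus at most $2$. Outside the holes, $|\cosh z_{\ell,j}-\cosh\phi_j|\le2^{2P-\Lambda}$, which gives the claim for $|t|\le1$. For $|t|\ge1$ it holds because $\mu$ is a source. ∎

**Lemma A.2.** *Let $\phi$ be a $(P,\Lambda)$-model on $\Omega_s$, let $P\ll K\ll\Lambda$, and suppose that $\max_j|\phi_j|$ reaches $K$ on $\Omega_{s+2}$. Put $k=(s_0+1)P$. Then, for some integer $b\ge0$, the polynomial $\omega'=2^{-b}\omega^k$ is a $\operatorname{poly}(P)$-domain with $\Omega'_0\subset\Omega_{s+1}$, and all $|\phi_j|\le2K$ on $\Omega_0'$. Moreover, there are $j$ and $t_1\in\Omega'_{s_0-1}$ with*
$$|t_1|<\tfrac32,\qquad|\operatorname{Re}\phi_j(t_1)|\le1,\qquad d_\omega(t_1)|\phi_j'(t_1)|\ge K^{1/3}.$$

*Proof.* On $\Omega_{s+1}\cap\{|t|\ge1\}$ we have $|\phi_j|\le P+1$. Inside the holes this follows from $|\phi_j'|\le2^{CP}$.

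The function $\Theta(\sigma)=\log_2\max_j\sup_{\Omega_\sigma}|\phi_j|$ is convex, non-increasing and at most $P$. It equals $\log_2K$ at some $\sigma_*\ge s+2$, and its slope on $[s+1,\sigma_*]$ is at least $-P$. Take $b=\lfloor k\sigma_*\rfloor-s_0$. Then $|\phi_j|\le2K$ on $\Omega'_0$, and some $\phi=\phi_j$ has supremum at least $K$ on $\Omega'_{s_0}$. This forces $\Omega'_{s_0}$ to meet the unit disc, so $\omega'$ is a domain. Call its degree $d'$.

Let $\mathcal A$ denote integration against the harmonic measure of $\Omega'_{s_0-1}$ at infinity. Apply Poisson's inequality to the subharmonic function $w\mapsto\sum_{\omega'(t)=w}|\phi(t)|^2$. This gives $K^2\le3d'\mathcal A|\phi|^2$. Since $\mathcal A\phi^2=\phi(\infty)^2$, we obtain
$$\mathcal A(\operatorname{Re}\phi)^2\ge K^2/(7d'),\qquad\text{hence}\qquad\mathcal A|\operatorname{Re}\phi|\ge K/(14d').$$

Let $\Phi(x)=(1+x^2)/2$ for $|x|\le1$ and $\Phi(x)=|x|$ otherwise. Green's formula reads
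$$\mathcal A\,\Phi(\operatorname{Re}\phi)=\Phi(\operatorname{Re}\phi(\infty))+\frac1{2\pi d'}\int_{\Omega'_{s_0-1}\cap\{|\operatorname{Re}\phi|\le1\}}\ln\frac{|\omega'|}{2^{s_0-1}}\;|\phi'|^2 .$$
The region $|t|\ge2r_0$ contributes at most $CP^3$, since $|\phi'|\le CP/|t|^2$ there. On the remaining region, $\int d_\omega^{-2}\le CP^2$. If $d_\omega|\phi'|<K^{1/3}$ throughout that region, the right side is at most $\operatorname{poly}(P)K^{2/3}$, a contradiction. This gives $t_1$. Finally, for $|t_1|\ge3/2$, Cauchy's estimate on the local disc would give $d_\omega|\phi'|\le2d'(P+1)$. ∎

For $\chi$ holomorphic near a closed disc $\Delta$, define its *strength*
$$R_\Delta(\chi)=\max\{\operatorname{dist}(t,\partial\Delta)\,|\chi'(t)|:\ t\in\Delta,\ \chi(t)\in\Pi\},$$
with $\max\emptyset=0$. Define $R^+_\Delta(\chi)$ in the same way, with the condition $|\operatorname{Re}\chi(t)|\le1$.

**Lemma A.3.** *Let $R\ge1$ and let $\chi$ be holomorphic for $|u|<R/2$. Suppose that $|\chi'|\le6$ on the set $\{|\operatorname{Re}\chi|\le1\}$, and that this set meets $\{|u|\le R/8\}$. Then $|\chi'|\le C$ and $|\chi''|\le C/R$ for $|u|\le R/16$. Consequently, $R_\Delta^+\le R_\Delta+C$ for every function and disc.*

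*Proof.* Let $|u|\le R/8$ and $|\operatorname{Re}\chi(u)|>1$. The largest disc around $u$ on which $|\operatorname{Re}\chi|>1$ has radius $r\le R/4$. By Harnack's inequality, $|\chi'|\ge(|\operatorname{Re}\chi(u)|-1)/(2r)$ at a boundary point where $|\operatorname{Re}\chi|=1$. Hence $|\operatorname{Re}\chi|\le1+3R$ for $|u|\le R/8$, and the Schwarz integral formula gives the derivative bounds.

For the last claim, let $R=R_\Delta^+(\chi)$ be large and attained at $t_1$. Use the variable $u=\chi'(t_1)(t-t_1)$. The first part gives $\chi=\chi(t_1)+u+O(|u|^2/R)$. Thus $\chi\in\Pi$ at some $|u|\le3$, where the product defining the strength is at least $R-C$. ∎

The next lemma controls cancellation between neurons. Call an integer *rough* if it has no prime factor at most $S^2$.

**Lemma A.4.** *Let $P\ll H\ll\Lambda$, and assume the following.*

- *The family $\phi$ is a $(P,\Lambda)$-model of layer $\ell\le L$ on $\Omega_s$, and $\Delta\subset\Omega_{s+2}\cap\{|t|\le2\}$ is a disc.*
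- *The function $z$ is an irreducible $S$-network with $\ell-1$ hidden layers, for which $\{|t|\ge2^P\}$ is $(\ell-1,P)$-tame.*
- *The function $\psi$ is holomorphic on $\Omega_s$, with $|\psi|\le2^P$, and $|\psi-z|\le2^{-\Lambda}$ for $|t|\ge2^P$.*
- *At some $\hat t\in\Delta$ we have $\psi(\hat t)=\mathrm i\pi\hat\nu/2\in\Pi$ and $R:=\operatorname{dist}(\hat t,\partial\Delta)|\psi'(\hat t)|\ge H^4$.*
- *The strengths of $\psi$ and of all $\phi_j$ are at most $2R$.*

*Then there are $2^{-CP}$-separated points $t_\nu$, for $|\nu-\hat\nu|\le H$, with*
$$\psi(t_\nu)=\mathrm i\pi\nu/2,\qquad\psi'(\hat t)(t_\nu-\hat t)=\mathrm i\pi(\nu-\hat\nu)/2+O(H^{-2}).$$
*More than half of the rough $\nu$ in this range, and at least $H^{0.9}$ of them, are "good" in the following sense. With $P'=\operatorname{poly}(P)$, for every $k$,*
$$z_{\ell+1,k}(t)=\frac{a_k}{\psi'(t_\nu)(t-t_\nu)}+O(2^{P'})\tag{2}$$
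*outside the holes, whenever $2^{-\sqrt\Lambda}\le|t-t_\nu|\le2^{-P'}$. Here $a_k=\pm(W_{\ell+1})_{kj}$ if $z=\pm z_{\ell,j}$, and $a_k=0$ if there is no such $j$. Also $1\le|\psi'(t_\nu)|\le2^{CP}$.*

*Proof.* Use the variable $u=\psi'(\hat t)(t-\hat t)$. Every function involved has $R^+_\Delta\le2R+C$. Hence Lemma A.3 applies to $\psi$, and to each $\phi_j$ whose real part takes a value in $[-1,1]$ somewhere in $|u|\le R/8$. This gives the points $t_\nu$. They are separated because $|\psi'|\le2^{CP}$.

Fix $j$, and let $P''=\operatorname{poly}(P)$ be large. Call an odd $\nu$ a *coincidence* if
$$|\phi_j(t_\nu)-\mathrm i\pi n_\nu/2|<2^{-P''}\quad\text{for some odd }n_\nu.$$
If there is a coincidence, then $\phi_j(t_\nu)$ is an affine function of $\nu$ with bounded slope, up to an error $O(H^2/R)$. For any three coincidences, the determinant with rows $(1,\nu,n_\nu)$ is therefore an integer of size $O(H^3/R+H2^{-P''})$. So it vanishes. If there are at least two coincidences, they all lie on a line
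$$q\,n_\nu=q'\nu+q'',\qquad q\ge1,\quad\gcd(q,q')=1,\quad q,|q'|\le CH,\quad q''\in\mathbb Z.$$

The function $g=q\phi_j-q'\psi-\mathrm i\pi q''/2$ is bounded by $2^{2P}$ on $\Omega_s$. It is at most $CH2^{-P''}$ at each coincidence. By merging and Theorem 4(i), the function $qz_{\ell,j}-q'z$ either varies by at least $2^{-\operatorname{poly}(P)}$ on $\{|t|\ge2^P\}$ or is a real constant in $2^{-S}\mathbb Z$. There are three cases.

1. *The function $qz_{\ell,j}-q'z$ is not zero, or $q''\ne0$.* Then $|g|\ge2^{-\operatorname{poly}(P)}$ somewhere on $\{|t|\ge2^P\}$. By Lemma E.1(d) and the separation of the $t_\nu$, there are at most $\operatorname{poly}(P)$ coincidences, provided $P''$ is large enough.
2. *Both vanish and $q\ge2$.* Then $q$ divides every coincidence, so at most $2H/S^2+1$ coincidences are rough.
3. *Both vanish and $q=1$.* Then $z_{\ell,j}=q'z$ with $q'$ odd. By Lemma E.1(b), $\phi_j-q'\psi$ and its derivative are at most $2^{-\Lambda/\operatorname{poly}(P)}$ on $\Delta$. If $|q'|\ge3$, this gives $R_\Delta^+(\phi_j)\ge2.9R$, which is impossible. So $z_{\ell,j}=\pm z$.

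By Lemma E.2 there are at least $cH/\log S$ rough $\nu$. At most $3H/S$ of them are coincidences for some $j$ with $z_{\ell,j}\ne\pm z$. Call the others good.

Near a good $t_\nu$, each of these neurons contributes $O(S2^{P''})$ to $z_{\ell+1,k}$. By (M2), at most one $j$ has $z_{\ell,j}=\pm z$. For this $j$, Lemma E.1(b) lets us replace $\tanh z_{\ell,j}$ by $\pm\tanh\psi$, with error $O(1)$ in the stated range. Finally, $\tanh\psi=1/(\psi'(t_\nu)(t-t_\nu))+O(1)$. This proves (2) with $P'\ge2P''$. ∎

**Corollary A.5.** *In Lemma A.2, let $\phi$ model layer $\ell$, and let $P\ll H\ll K\ll\lambda\ll\Lambda$.*

*(a) The set $\Omega'_2$ is $(\ell,\operatorname{poly}(K),\lambda)$-regular.*

*(b) Let $|c-t_1|\le d_\omega(t_1)/(20d')$, and let $\Delta$ be the local disc of $\omega'$ at $c$. Then $\max_jR_\Delta(\phi_j)\ge K^{1/4}$. Lemma A.4 applies to a strongest $\psi=\phi_j$, and some $|a_k|\ge2^{-S}$.*

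*(c) If $\ell<L$, then $\Omega'_2$ contains an obstacle of size $\operatorname{poly}(K)$ in layer $\ell+1$.*

*Proof.* Part (a) is Lemma A.1. Part (b) follows from Lemmas A.2 and A.3, since $W_{\ell+1}$ has no zero column.

For (c), take a good $t_\nu$. Choose $t$ with $|t-t_\nu|=2^{-H}$ at distance at least $2^{-2H}$ from the exceptional set in (a). By (2), $|z_{\ell+1,k}(t)|\ge2^{S+1}$. Lemma E.1(c) supplies the tame domain. ∎

**Proof of Proposition 5.** Choose
$$P\ll P^{(0)}\ll\dots\ll P^{(L-1)}\ll\Lambda=\Lambda_L\ll\Lambda_L'\ll\Lambda_{L-1}\ll\dots\ll\Lambda_1',$$
with $P^{(L-1)}=\operatorname{poly}(P)$ and $\Lambda_1'=\operatorname{poly}(\Lambda)$. Suppose that $\Omega_0$ contains no obstacle of size $\operatorname{poly}(\Lambda)$. We show by induction that $\Omega_s$, with $s=7(\ell-1)$, is $(\ell-1,P^{(\ell-1)},\Lambda'_\ell)$-regular. For $\ell=1$, take $Y=\{t_*\}$.

Assume the claim for $\ell$. On $\Omega_{s+1}\cap\{\delta_Y\ge2^{-3\Lambda_\ell}\}$ we have $|z_{\ell,j}|\le2^{S+1}$, since otherwise Lemma E.1(c) gives an obstacle. Let $Z$ be the union of those components of $\{\delta_Y\le2^{-3\Lambda_\ell}\}$ that meet $\Omega_{s+2}$. They lie in $\Omega_{s+1}$. By Cauchy's formula,
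$$\phi_j(t)=z_{\ell,j}(t)+\frac1{2\pi\mathrm i}\oint_{\partial Z}\frac{z_{\ell,j}(\xi)}{\xi-t}\,d\xi$$
extends holomorphically to $\Omega_{s+2}$. The correction is at most $2^{-\Lambda_\ell}$ where $\delta_Y\ge2^{-\Lambda_\ell}$. The maximum principle gives $|\phi_j|\le2^{S+2}$ on $\Omega_{s+3}$. So $\phi$ is a $(P^{(\ell-1)},\Lambda_\ell)$-model there, and for $\ell=L$ we are done.

For $\ell<L$, take $P^{(\ell-1)}\ll K\ll P^{(\ell)}$. Corollary A.5(c) shows that $|\phi_j|<K$ on $\Omega_{s+5}$. Lemma A.1 then gives the claim on $\Omega_{s+7}$. ∎

## B Proofs: Probing

Linear algebra, polynomial root finding [15], and the expansion of a known network at a tame point take polynomial time at polynomial precision. Whenever a step uses $p$ coefficients of $f$, we take them from a $p^3$-jet and treat them as exact. This adds to $f$ a polynomial in $1/t$ of modulus below $2^{-p}$ on the domain in use, which affects none of the estimates.

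**Lemma B.1.** *Suppose that the $(n,p)$-test on $\omega$ passes. Let $\omega'$ be a $P$-domain such that $\Omega'_s\subset\Omega_0$ is $(L,P,\lambda)$-regular, and let $\max\{P,n\}\ll E\ll\min\{\lambda,p\}$. Then*
$$|Qf-G|\le2^{-\sqrt p}\quad\text{on }\Omega'_{s+1}\cap\{|t|\le2,\ \delta_Y\ge2^{-4E}\}.$$
*Suppose also that Lemma A.4 applies with $\ell=L$, a nonzero coefficient, $\Lambda\gg E$ and $\Delta\subset\Omega'_{s+1}$. Then each good $t_\nu$ is within $2^{-2E}$ of a zero of $Q$. In particular, $n\ge H^{0.9}$.*

*Proof.* We have $|G|\le2^{C(n+P)}$ on $\Omega_0\cap\{|t|\le r_0\}$, and $Qf-G=O(t^{-p})$ at infinity. Let $\omega''$ be the tame domain from Lemma E.1(c), of degree $d''\le\operatorname{poly}(E)$. The maximum principle for $(Qf-G)(\omega'')^{\lfloor p/d''\rfloor}$ gives the first claim.

For the second, suppose that $Q$ has no zero within $2^{-2E}$ of $t_\nu$. Take a circle around $t_\nu$, with radius between $2^{-2E-2}$ and $2^{-2E-1}$, that stays at distance $2^{-4E}$ from the exceptional sets. On it $|Q|\ge2^{-CEn}$, and $\oint G/Q=0$. Hence $|\oint f|\le2^{CEn-\sqrt p}$. But (2) gives $|\oint f|\ge2^{-CP}$, a contradiction. ∎

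**Proof of Proposition 6.** (a) Let $Q$ be the normalization of $\prod_{y\in Y}(t-y)^P$. Outside the holes, $|Qf|\le2^{CP^2}$ for $|t|\le r_0$. For $k\ge1$, the coefficients in (1) are
$$A_k(t)=\frac1{2\pi\mathrm i}\oint Q(\xi)f(\xi)\,\omega(\xi)^{k-1}\frac{\omega(\xi)-\omega(t)}{\xi-t}\,d\xi\tag{3}$$
over a large circle. Move the contour to the boundary of $\Omega_0$ minus the holes. On $\partial\Omega_0$ we have $|\omega|=1$. On the holes, the factor $|\omega|^{k-1}\le2^{CPp}$ is outweighed by their length, which is at most $CP2^{-\Lambda}$. Thus $\|A_k\|\le2^{CP^2}$ for $k\le p$.

(b) On an obstacle in layer $\ell$, the functions $z_{\ell,j}$ form a model for every $\Lambda$, and their maximum exceeds every parameter $K$. Applying Corollary A.5(c) $L-\ell$ times gives an obstacle of size $\operatorname{poly}(P)$ in layer $L$. Apply parts (a) and (b) of that corollary with $H\gg\max\{P,n\}$. If the test passed, Lemma B.1 would give $n\ge H^{0.9}$, a contradiction. ∎

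**Proof of Theorem 7.** Choose
$$P\ll P_1\ll P_2\ll H\ll K\ll n\ll P_3\ll P_4=\operatorname{poly}(P),$$
and then
$$\max\{P_4,\lambda\}\ll E\ll\Lambda_0\ll\Lambda_1\ll p\ll\Lambda_2.$$
Put $k=(s_0+1)P_1$. Run the $(n,p)$-test on every $\omega_b=2^{-b}\omega^k$, with $b\ge0$, that is a domain. Necessarily $b\le3Pk$. For each test that passes, we carry out Steps 1–3, where $\Omega_s$ refers to $\omega_b$.

*Step 1: consequences of passing.* By Proposition 6(b), there is no obstacle of size $\operatorname{poly}(\Lambda_1)$. By Proposition 5, layer $L$ has a $(P_2,\Lambda_1)$-model on $\Omega_{s_1}$. Let $\phi$ be any such model.

It is bounded by $P_3$ on $\Omega_{s_1+2}$, since otherwise Corollary A.5 and Lemma B.1 would give more than $n$ zeros of $Q$. Lemma A.1 then shows that
$$\Omega_{s_1+4}\text{ is }(L,P_4,\Lambda_0)\text{-regular}.\tag{4}$$

Take a polynomial-size net that approximates each $t\in\Omega_0$ with $|t|\le3/2$ to within $d_\omega(t)/(20dk)$. Grids at dyadic scales around the zeros of $\omega$ provide one. For each net point $c\in\Omega_{s_1+10}$ with $|c|\le7/4$, run Steps 2 and 3 on $\Delta=\Delta(c)$.

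We evaluate $f$ only at random points of circles of radius $2^{-E}$ centered in $\Delta$. Except with probability $2^{-2S}$, such a point is at distance at least $2^{-2E}$ from $Y$ and from the zeros of $Q$. There $|f-G/Q|\le1$, by Lemma B.1.

*Step 2: a list of candidates.* Let $\phi_i$ have the largest strength $R^*$ on $\Delta$. We build a polynomial-size list of networks that contains $z_{L,i}$ if $R^*\ge H^5$. In that case, let $\hat t$ and $t_\nu$ be given by Lemma A.4 for $\psi=\phi_i$.

Keep a zero $y\in\Delta$ of $Q$ if $|G/Q|\ge2^{E/2}$ at a random point at distance $2^{-E}$ from $y$. Thin the kept zeros to a maximal $2^{-\sqrt E}$-separated set $\Sigma$. By (2) and Lemma B.1, every good $t_\nu$ is within $2^{1-\sqrt E}$ of $\Sigma$.

Enumerate the following three choices:

- a point $y_0\in\Sigma$;
- an odd integer $\nu_0$ with $|\nu_0|\le P_3$;
- a slope $\gamma$, from a net of relative accuracy $H^{-2}$ in $\{1\le|\gamma|\le2^{CP_2}\}$.

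To each $y\in\Sigma$ with $|\gamma(y-y_0)|\le4H$, assign the point $v_y\in\Pi$ nearest to $\mathrm i\pi\nu_0/2+\gamma(y-y_0)$. For one of the choices, $y_0$ approximates a good $t_{\nu_0}$ and $\gamma$ approximates $\phi_i'(\hat t)$. We analyze this choice. Each good $t_\nu$ is then approximated by a point $y$ with $v_y=\phi_i(t_\nu)$.

At most $H\operatorname{poly}(P_2)$ points receive a value. Indeed, next to each of them some $\phi_j$ is within $2^{-E/3}$ of some $v\in\Pi$. By Lemma A.3, only $O(SH)$ pairs $(j,v)$ occur. For each pair, apply Theorem 4(i) and Lemma E.1(d) to $\phi_j-v$. They confine the points to $\operatorname{poly}(P_2)$ discs of radius $2^{-2\sqrt E}$.

Counting unknowns, we can therefore compute
$$F(t,v)=\sum_{\alpha\le H^{0.75}}\ \sum_{\beta\le H^{0.3}}F_{\alpha\beta}\,t^{-\alpha}v^\beta,\qquad\max|F_{\alpha\beta}|=1,$$
that vanishes at rational $2^{-E}$-approximations of all pairs $(y,v_y)$.

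Put $N=H^{0.8}$. The function $F(t,\phi_i(t))$ is bounded by $2^N$ on $\Omega_{s_1}$. It is at most $2^{-\sqrt E/2}$ at $H^{0.9}$ points that are $2^{-CP_2}$-separated. These points outnumber the set of size $CP_2^2N$ in Lemma E.1(d), so the lower-bound hypothesis of that lemma must fail. Hence
$$|F(t,z_{L,i}(t))|\le2^{1-N}\qquad(|t|\ge2r_0).$$

It remains to extract a root of $F$. Write
$$F(t,z_{L,i}(t)+\xi)=\sum_jc_j(t)\xi^j,\qquad N_j=\sup_{|t|\ge2r_0}|c_j(t)|.$$
All $|c_j|\le2^N$ on $\{|t|\ge1\}$. We have $N_0\le2^{1-N}$, while Cauchy's estimates give $\max_jN_j\ge2^{-N/4}$.

For $\eta\in[2^{-\sqrt H/2},1]$, consider an index maximizing $N_j\eta^j$. It is at least $1$, has $N_j\ge2^{-N}$, and is monotone in $\eta$. There are at most $H^{0.3}$ such indices. So one index $j$ is a maximizer throughout an interval $[\theta\eta,\eta/\theta]$, where $\theta=2^{-H^{0.1}}$. Therefore
$$\eta\le\theta,\qquad N_{j'}\eta^{j'}\le\theta^{|j'-j|}N_j\eta^j\quad\text{for all }j'.$$
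By the three circles theorem, $|c_j|\le2N_j$ for $|t|\ge2r_0(1-1/H)$. Cauchy's estimate then gives $|c_j|\ge N_j/2$ on some disc $\mathbb D(t',H^{-2})\subset\{2r_0\le|t|\le3r_0\}$, with $t'\in H^{-2}\mathbb Z[\mathrm i]$.

On this disc, the term linear in $\xi$ dominates $\partial_v^{j-1}F(t,z_{L,i}(t)+\xi)$ for $|\xi|=\eta$. By Rouché's theorem, $\partial_v^{j-1}F(t,\cdot)$ has exactly one root within $\eta$ of $z_{L,i}(t)$. This root is simple and holomorphic in $t$.

Enumerate $j$, $t'$ and the simple roots at $t'$, and expand each implicit function. One of the results is an $H^{0.1}$-jet of $z_{L,i}$ on the disc $\mathbb D(t',H^{-2})$, which gives a $CP$-source. Run the algorithm of Theorem 4(ii) for depth $L-1$ on every jet, stopping it at its time bound. The outputs form the list.

*Step 3: verification.* Discard each candidate $z$ that is not an irreducible $S$-network with $L-1$ hidden layers. Evaluate the others at $t=\infty$, retaining all that are tame there with parameter $P$ and only those that are tame with parameter $2P$. The survivors are tame on $\{|t|\ge2^{P_2}\}$ with parameter $P_2$.

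Expand $z$ as in (1), with $Q=1$ and the polynomial $2^{-s_1}\omega_b$. Let $\psi$ be the sum up to index $\Lambda_0^2$. Discard $z$ if a coefficient has norm above $2^{P_2^2}$, or if $\max_\Delta|\psi|>2P_3$.

For each survivor, $|\psi|\le2^{\operatorname{poly}(P_2)}$ on $\Omega_{s_1}$. Since $\psi-z$ vanishes to order $\Lambda_0^2$ at infinity, also $|\psi-z|\le2^{-\Lambda_0}$ for $|t|\ge2^{P_2+1}$. The candidate $z_{L,i}$ survives, by the contour argument for (3) and Lemma E.1(b). Its extension has strength at least $R^*-C$.

For each survivor, solve $\psi\in\Pi$ in $\Delta$, and choose a solution $\hat t$ whose value $R$ is within one percent of the strength. Examine the survivors with $R\ge H^5$ in decreasing order of $R$. For every rough $\nu$, evaluate
$$(t-t_\nu)\,\psi'(t_\nu)\,G(t)/Q(t)$$
at a random point with $|t-t_\nu|=2^{-E}$, and round to $2^{-S}\mathbb Z$. Let $a$ be the majority value. Return $(a,z)$ for the first candidate with $a\ne0$.

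If $R\ge R^*/2$, then (2) shows that $a$ is the coefficient of $\tanh z$ in $f$, which is zero for a false candidate. When $R^*\le\frac32H^5$, every examined candidate has $R\ge R^*/2$. Otherwise $z_{L,i}$ is eligible, has $R\ge0.9R^*$, and gives $a\ne0$, so every candidate examined up to that point again has $R\ge R^*/2$. Thus any returned pair is a term, and a term is returned if $R^*\ge2H^5$.

*Step 4: the remaining answers.* Suppose that no term is found. From here on, $\Omega_s$ refers to $\omega$ again. Put $b_0=k(s_1+4)$.

If $\omega_{b_0}$ is not a domain, then $\Omega_{s_1+4}\subset\{|t|>2\}$ is tame, and we answer "clean". If the test on $\omega_{b_0}$ passed, we also answer "clean", which is correct by (4). Otherwise we answer "blocked".

To justify the last answer, suppose that $\Omega_0$ contains no obstacle of size $\operatorname{poly}(\Lambda_2)$. Then layer $L$ has a $(P_1,\Lambda_2)$-model on $\Omega_{s_1}$.

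If this model is bounded by $K$ on $\Omega_{s_1+2}$, the test on $\omega_{b_0}$ passes, by Lemma A.1 and Proposition 6(a). Otherwise take $b$ from Lemma A.2. The test on $\omega_{b+2}$ passes, by Corollary A.5(a) and Proposition 6(a). By Corollary A.5(b), one of its discs has $R^*\ge K^{1/4}\ge2H^5$, so Step 3 returns a term.

Neither case leads to "blocked". So that answer implies an obstacle, and hence a hot disc. ∎

## C Proofs: Search

**Lemma C.1 (Continuation).** *Let $\omega$ be a $P$-domain, let $Y\subset\{|t|\le2\}$ with $|Y|\le P$, and let $\lambda\gg P$. Suppose that $f$ is holomorphic near $\overline{\Omega_0}\cap\{\delta_Y\ge2^{-\lambda}\}$ and bounded by $2^{\lambda^3}$ on this set. For each parameter $k\ge\lambda^4$, one can compute polynomials $Q,U$ in polynomial time, with $\deg Q\le k$, such that*
$$|f-U/(Q\omega^k)|\le2^{-k}.$$
*This holds at all $t\in\Omega_2$ with $|t|\le C$ whose distance from $Y$ and from the zeros of $Q$ is at least $2^{-P}$.*

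*Proof.* Put $\nu=\lceil CPk/\lambda\rceil$ and $n=P\nu$. Solve the linear system
$$Q\omega^kf-U=O(t^{-n-1}),\qquad\deg Q\le n,\quad\|Q\|=1.$$
For the analysis only, let $Q^*=\prod_{y\in Y}(t-y)^\nu$. Let $Z$ be the union of the holes and the complement of $\Omega_0$. The function $Q^*(Q\omega^kf-U)$ vanishes at infinity, so
$$Q^*(Q\omega^kf-U)(t)=\frac1{2\pi\mathrm i}\oint_{\partial Z}\frac{(Q^*Q\omega^kf)(\xi)}{t-\xi}\,d\xi .$$
On $\partial Z$ we have $|Q^*Q\omega^k|\le C^n$. Indeed, either $|\omega|=1$, or the factor $2^{-\lambda\nu}$ from $Q^*$ cancels $|\omega|^k\le2^{CPk}$.

At $t$ we have $|Q^*Q|\ge2^{-CPn}$ and $|\omega|^k\ge4^k$. The error is therefore at most $2^{\lambda^3+CPn-2k}\le2^{-k}$. ∎

**Proof of Theorem 8.** *Validity.* We maintain the following invariant on the union of the deleted squares. Outside at most $T\operatorname{poly}(P_2)$ discs of radius $2^{-\lambda/2}$, the network is defined, $|f|\le2^{\lambda^2}$, and all hidden pre-activations have modulus below $2^S$.

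In step 3, $\omega$ is a $P_1$-domain, because $\sigma^d\le A\le4^d$ for $d=\deg\omega_*$. Since $|\omega|<1$ on the squares of $X$, the set $\overline{\Omega_0}\cap\{|t|<1\}$ is covered by deleted squares. By the invariant and a comparison of areas, it contains no hot disc of radius $2^{-\operatorname{poly}(P_1)}$. So this probe is not blocked. Unless it returns a term, $\Omega_{s_0}$ is $(L,\operatorname{poly}(P_1),P_1^2)$-regular. Notice that this bound is the same in every iteration.

Since $\omega(c)=0$, the Schwarz lemma gives $\max_{|t-c|=\kappa\sigma}|\omega|\ge\kappa/8$. Hence $\zeta$ exists. Except with probability $2^{-2S}$, the point $\zeta'$ is at distance at least $8\rho$ from the exceptional set just obtained and from that of the invariant. Then $\mathbb D(\zeta',4\rho)$ is tame, and $\mu'$ is a $P_2$-source.

Lemma C.1 evaluates $f$ on a circle around $\zeta'$, of radius between $\rho$ and $2\rho$, chosen away from the zeros of $Q$. The trapezoidal rule for Cauchy's integrals then supplies jets of any polynomial length in the chart $\mu'$. So the probe in step 5 is legitimate.

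In the variable $t$, the levels $0$ and $s_0$ of that probe are the discs $\mathbb D(\zeta',\kappa^2\sigma)$ and $\mathbb D(\zeta',64\kappa\sigma)$. The latter contains the selected square. The change of variable enlarges holes by at most $2^{CP_2}$, so a "clean" answer preserves the invariant.

Thus every probe has a valid input, every returned pair is a term, and the running time is polynomial.

*Progress.* Assume $(\mathrm S_\ell)$. Put $\Gamma=\prod_j\cosh z_{\ell,j}$, with $\Gamma=1$ if $\ell=0$. The functions
$$\Gamma\qquad\text{and}\qquad\Gamma\cdot(z_{\ell+1,j}-P-1)$$
are holomorphic on $\{|t|>\varrho\}$. They are bounded by $2^{\operatorname{poly}(P)}$ and have modulus at least $2^{-\operatorname{poly}(P)}$ at infinity.

Let $Y_0$ consist of $0$ and their zeros in $\{|t|\ge3\varrho/2\}$. The Poisson–Jensen formula gives $P_0=\operatorname{poly}(P)$ with $|Y_0|\le P_0$ and
$$\left|\frac{z_{\ell+1,j}'(t)}{z_{\ell+1,j}(t)-P-1}\right|\le\frac{P_0}{\operatorname{dist}(t,Y_0)}\qquad(|t|\ge2\varrho).\tag{5}$$
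Call a square *far* if $\operatorname{dist}(c_\square,Y_0)\ge P_0^2\sigma_\square$. At most $J$ dyadic squares of each size are not far.

Consider the iterations before a term is returned or a far square is blocked. At most $4J$ squares of each size are created, and fewer than $T$ in total. Hence $\sum n_\square\le d_0$.

By area, the hot disc contains a point that is outside the holes and at distance at least $2^{-2P}$ from all centers. By the invariant, this point lies in a square of $X$. So $X\ne\emptyset$, and
$$\max_{\mathbb D(c,\sigma)}|\omega_*|\ge\tfrac18(8\varrho)^k\,2^{-2Pd_0}.$$
This bound exceeds $(4\varrho)^k4^{d_0}$, so the selected disc meets $\{|t|\ge4\varrho\}$. It also exceeds $4^{k+d_0}2^{-hT}$, so $\sigma\ne2^{-h}$.

The loop therefore does not stop early. Each iteration consumes a square, so within $T$ iterations a term is returned or a far square is blocked.

In the second case, the disc $\mathbb D(\zeta',8\kappa^2\sigma)$ lies in $\{|t|\ge2\varrho\}$, because $0\in Y_0$. Its distance from $Y_0$ is at least $P_0^2\sigma/2$. Layer $\ell+1$ is defined on it, and by (5) each $|z_{\ell+1,j}-P-1|$ varies there by a factor of at most $2$. At $\zeta'$ these functions are at most $2P_2$. The blocked probe supplies a hot disc, so the recorded pair satisfies $(\mathrm S_{\ell+1})$.

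The two parts of $(\mathrm S_L)$ contradict each other. Downward induction on $\ell$ finishes the proof. ∎

## D Proof of Theorem 2

**Proof of Theorem 4.** Replace $t$ by $(t-t_*)/2$, so that $t_*=0$. Then $|z_{1,1}(t)|\ge2^{S+1}$ for $0<|t|\le2^{-4S}$. Put $\varrho=2^{-5S}$ and $P=S^2$. The polynomial $\omega=t/\varrho$ is an obstacle in layer $1$, and $(\mathrm S_0)$ holds.

(i) Take $n=P\ll p$. If $|f-f(\infty)|\le2^{-p^3}$ on $\{|t|\ge1\}$, then (3) shows that the test passes with $Q=1$. This contradicts Proposition 6(b).

(ii) By Theorem 8, Search returns a term $(a,z)$. The term is exact, so subtracting $a\tanh z$ from the jet introduces only a rounding error of our choice. After unused neurons are deleted, the remainder is either a constant or an irreducible $S$-network with the same source.

Part (i), applied on $\{|t|\ge2\}$, lets us distinguish these cases from a polynomial jet. After at most $S$ rounds only the output bias remains, and we round it. Merging the recovered subnetworks gives a network equivalent to $f$.

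The nesting depth of all calls is bounded in terms of $L$. Hence the running time and the longest jet needed are polynomial. Fewer than $2^{S/10}$ random choices and recursive calls have to succeed, and each fails with probability at most $2^{-2S}$. A union bound completes the induction. ∎

**Proof of Theorem 2.** Let $\beta$ be the least power of two with $\beta\ge2^{B+2}M$, and put $v=(\beta^{-1},\dots,\beta^{-D})$. On weight vectors allowed by (M1), the map $w\mapsto\langle w,v\rangle$ is odd and injective. It is inverted by expansion in base $\beta$ with signed digits.

Thus $x\mapsto f(xv)$ is an irreducible $S'$-network with $S'=\operatorname{poly}(S)$, and it determines the original network. At $x=0$ all pre-activations are real, and on $\{|x|\le2^{-S'}\}$ they change by less than $1/10$. Hence $\mu(t)=2^{-S'}/t$ is an $S'$-source.

Finite differences at $0$, with real step $2^{-S'-p^2}$ and precision $p^4$, give a $p$-jet from $p$ queries. Apply Theorem 4(ii). ∎

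**Proof of Proposition 3.** Let
$$\varphi(u)=2^{-N-3}\sum_{j=1}^N(-1)^j\binom Nj\tanh(ju/N).$$
This function vanishes to order at least $N$ at $0$ and is bounded by $1$ on the unit disc. Hence $|\varphi(u)|\le|u|^N$ there. It is nonconstant, since it has a pole at $\mathrm i\pi/2$.

Let $f$ be the $(L-1)$-fold iterate of $\varphi$ applied to $\frac12\tanh x$. Then $f$ and $-f$ are inequivalent networks satisfying (M1)–(M2), and $|f|\le2^{-N^{L-1}}$ on $\mathbb R$. The answer $0$ is therefore valid for both at every query.

For the second claim, both networks $\tanh(M\pm\tanh x)$ stay within $2^{-M}$ of $1$. ∎

## E Auxiliary results

**Lemma E.1.** *Let $\omega$ be a $P$-domain of degree $d$, and let $0\le s\le s_0-2$.*

*(a) On $\Omega_0$ we have $d_\omega\ge2^{-CP}$. If $t\in\Omega_{\sigma+1}$, then $\Delta(t)\subset\Omega_\sigma$. Hence a holomorphic function bounded by $1$ on $\Omega_s$ has derivative at most $2^{CP}$ on $\Omega_{s+1}$. The curve $\partial\Omega_s$ has length at most $CP$.*

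*(b) For $g$ holomorphic on $\Omega_s$, the function $\sigma\mapsto\log\sup_{\Omega_\sigma}|g|$ is convex. If $|g|\le1$ on $\Omega_s$ and $|g|\le2^{-\Lambda}$ on $\{|t|\ge2^P\}$, then $|g|\le2^{-\Lambda/(CP^2)}$ on $\Omega_{s+1}$.*

*(c) Let $\Omega_s$ be $(\ell,P,\Lambda)$-regular, with $P\le\lambda\ll\Lambda$. Suppose that $V=\Omega_{s+1}\cap\{|t|\le2,\ \delta_Y\ge2^{-\lambda}\}$ is nonempty. Then there is a $\operatorname{poly}(\lambda)$-domain $\omega'$ such that $V\subset\Omega'_2$, $\Omega'_0\subset\Omega_s$, and $\Omega_0'$ is $(\ell,\operatorname{poly}(\lambda))$-tame.*

*(d) Let $K\ge1$, and let $g$ be holomorphic on $\Omega_s$ with $|g|\le2^K$ and $\sup_{|t|\ge2r_0}|g|\ge2^{-K}$. Then there is a set $Y$ with $|Y|\le CP^2K$ such that*
$$|g(t)|\ge(\delta_Y(t)/2)^{CP^2K}\qquad(t\in\Omega_{s+2},\ |t|\le2).$$

*Proof.* (a) The first two claims follow by factoring $\omega$, and the third is Cauchy's estimate. The curve lies in $\{|t|<r_0\}$ and meets each line at most $2d$ times, so Crofton's formula bounds its length.

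(b) Apply the maximum principle to $\log|g|+\beta\log|\omega|$ between two level curves, for real $\beta$. Then use $\Omega_{CP^2}\subset\{|t|>2^P\}$.

(c) Take
$$\omega'=(2^{-s}\omega)^{CP\lambda}\prod_{y\in Y}\frac{t-y}{2r_0}.$$
Outside $\Omega_s$ every factor has modulus at most $1$, while $|\omega'|>4$ on $V$. By (a), $\delta_Y\ge2^{-\operatorname{poly}(\lambda)}$ on $\Omega'_0$.

(d) The function $g_*(v)=\prod_{\omega(t)=2^s/v}g(t)$ is holomorphic on the unit disc and bounded by $2^{dK}$. By Poisson's inequality, the mean of $\log_2|g|$ on $\{|t|=r_0\}$ is at least $-5K$. By subharmonicity, so is its mean against the harmonic measure of $\Omega_{s+2}$ at infinity. Therefore $\max_{|v|=1/4}|g_*|\ge2^{-5dK}$.

Divide $g_*$ by the Blaschke factors of its zeros $v_i$ in $\{|v|\le1/2\}$. The maximum principle shows that there are at most $CdK$ such zeros. Harnack's inequality gives
$$|g_*(v)|\ge2^{-CdK}\prod_i|v-v_i|\qquad(|v|\le1/4).$$

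Let $Y$ consist of the zeros of the polynomials $2^s-v_i\omega$. Each of these polynomials equals $2^s$ at $0$, so its modulus is at least $(\delta_Y(t)/3)^d$ for $|t|\le2$. On that disc, $|\omega|\le2^{CP}$. Since $|g(t)|\ge2^{-dK}|g_*(2^s/\omega(t))|$, the claim follows. ∎

**Lemma E.2 (Consequence of the fundamental lemma of the sieve [12, Chapter 2]).** *There are absolute constants $c,C>0$ such that, for $y\ge2$, every interval of length $H\ge y^C$ contains at least $cH/\log y$ integers with no prime factor at most $y$.*
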